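# A Sharp Speed Limit for Smooth Average-Value Lyapunov Control of Pure Quantum States

Claude

*Autonomous unpublished manuscript*

*Abstract*—How fast a closed *N*-level quantum system can converge under average-value Lyapunov control is studied. The feedback is assumed continuously differentiable, and the average value has a nondegenerate minimum at the target. Let $d$ be the real dimension of the state space, $r<d$ the number of controls, and $\Omega$ the largest transition frequency at the target, constant offsets included. It is proved that the local exponential rate never exceeds $\Omega\tan(\pi r/2d)$, whatever the gains, the control Hamiltonians and the imaginary mechanical quantity. For pure targets, suitable systems attain this value for every $N$ and every $r<d$. More generally, one phase inequality characterizes the stable closed-loop spectra that occur in some system with a pure target. For mixed targets with multiplicities at most $N/2$, and for $r\le N$, the bound is sharp up to a factor $O(\log N)$. For feedback that is only continuous, a waiting time of order $d/(r\Omega)$ is proved.

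## I. INTRODUCTION

Lyapunov control is a widely used way of steering closed quantum systems [1]-[6]. In its average-value form, a Hermitian operator $P$ commuting with the internal Hamiltonian is designed, and the fields are chosen so that $\langle P\rangle$ decreases [2]. Degenerate systems can be treated by implicit perturbations [4]. Cong, Meng and Kuang [1] combined these ideas for systems with several controls, and added constant offsets to make a superposition target stationary. Their scheme leaves the gains free and the eigenvalues of $P$ almost free, and it gives no convergence rate. Wang and Schirmer showed that, for strongly regular and fully connected systems, a stationary target is a hyperbolic sink [5]. Faster transients have been sought by switching and approximate bang-bang laws [6]. Quantum speed limits for arbitrarily strong controls are also known [7], [8], but they concern open-loop gate times. To the best of our knowledge, the largest rate that the design freedom in [1] can produce has not been determined.

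The closest quantitative results come from linear problems. Freitas and Lancaster studied the optimal decay of oscillators when the damping may have full rank [9]. The inverse eigenvalue problem for rank-one damping was treated by Veselić [10], and conditions on sums of arguments of eigenvalues appear in Kozhan's work on rank-one perturbations [11]. In resonance theory it is well known that strong low-rank damping leaves most modes long-lived [12]. The tools used below are classical: perturbation determinants and triangular models [13], and the Hermite–Biehler argument [14].

This paper finds the exact limit for any number of controls. The contributions are as follows: i) For pure targets and $C^1$ feedback, the stable closed-loop spectra that occur in some system with $r<d$ controls and bandwidth at most $\Omega$ are characterized. ii) The best rate over these systems is shown to be $\Omega\tan(\pi r/2d)$. The law of [1] attains it when $r\le N-1$, while gains that couple different controls are needed in general. iii) A waiting-time bound is obtained for continuous feedback. iv) Both bounds are extended to mixed targets, with examples that match the rate bound exactly or up to a logarithm for two classes of targets. For a fixed system, the limit is an upper bound and need not be attained. Discontinuous laws and the reset rule of [1] are not covered.

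## II. BILINEAR SCHRÖDINGER EQUATION CASE

The system considered in this section is

$$i|\dot\psi\rangle=\Big(H_0+\sum_{k=1}^r u_kH_k\Big)|\psi\rangle . \tag{1}$$

States are taken modulo phase, so the state space has real dimension $d=2N-2$. Throughout, $1\le r<d$.

**Definition 1:** A *Lyapunov design* for the target $|\psi_f\rangle$ consists of a feedback $u$ and a function $V$, both defined near the target, such that:

a) $u$ is $C^1$, and $|\psi_f\rangle$ is an eigenvector of $H_\eta=H_0+\sum_k\eta_kH_k$, where $\eta=u(\psi_f)$;

b) $V$ is $C^2$ and has a nondegenerate minimum $V_f$ at the target, and its Hessian there is invariant under the flow $e^{-iH_\eta t}$;

c) $V$ does not increase along closed-loop solutions.

The *bandwidth* is $\Omega=\max_j|\lambda_j-\lambda_f|$, where $\lambda_j$ are the eigenvalues of $H_\eta$ and $\lambda_f$ is that of the target. The *closed-loop polynomial* $\chi$ is the characteristic polynomial of the closed-loop system linearized at the target. Write its roots as $-\alpha_j+i\beta_j$. The *rate* is $\alpha=\min_j\alpha_j$. It is the supremum of the exponents $a$ for which an estimate $\mathrm{dist}(\psi(t),\psi_f)\le Ce^{-at}\,\mathrm{dist}(\psi(0),\psi_f)$ holds near the target.

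The basic example is $V=\langle\psi|P|\psi\rangle$, where $[P,H_\eta]=0$ and the target belongs to the simple lowest eigenvalue $P_f$ of $P$. Then

$$\dot V=\sum_k(u_k-\eta_k)w_k,\qquad w_k=i\langle\psi|[H_k,P]|\psi\rangle .$$

Hence both of the following are Lyapunov designs:

$$u_k=\eta_k-K_kf_k(w_k), \tag{2}$$

$$u=\eta-Kw,\qquad K+K^T\ge0 . \tag{3}$$

In (2), $K_k>0$ and $f_k$ is an increasing $C^1$ function with $f_k(0)=0$. We call (2) the *diagonal law* and (3) the *matrix-gain law*.

The law of [1] is (2) with a smooth implicit perturbation $\gamma$ added to some controls, and with $P$ replaced by a smooth isospectral family $P_\gamma$. This changes nothing in the linearization. Indeed, let $\delta$ be the distance to the target. The equation defining $\gamma$ in [1] gives

$$|\gamma|\le C\,\big|\langle\psi|P_\gamma|\psi\rangle-\langle\psi_f|P_\gamma|\psi_f\rangle\big|\le C'(\delta^2+|\gamma|\delta),$$

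so $\gamma=O(\delta^2)$. Since $\langle\psi_f|P_\gamma|\psi_f\rangle=P_f+O(\gamma^2)$, the perturbation changes $V$ by $O(\delta^3)$ and $u$ by $O(\delta^2)$. Thus, for $C^1$ functions $f_k$, the law of [1] is a Lyapunov design with the same linearization as (2).

We first reduce the problem to one about matrices.

**Lemma 1:** i) For every Lyapunov design there are coordinates $x\in\mathbb R^d$, centered at the target, in which $V-V_f=|x|^2+o(|x|^2)$ and

$$\dot x=Ax+B(u-\eta)+O(|x|^2+|x||u-\eta|). \tag{4}$$

Here $A^T=-A$ and $\|A\|=\Omega$. The linearized closed loop is $A-E$, where

$$\operatorname{rank}E\le r,\qquad E+E^T\ge0 . \tag{5}$$

For a diagonal law, $E$ is symmetric.

ii) Every real matrix $E$ satisfying (5) has the form $CMC^T$, where $C$ is $d\times r$ and $M+M^T\ge0$.

iii) For any real skew-symmetric $A$, any real $d\times r$ matrix $C$ and any such $M$, there is a system (1) with a law (3) whose bandwidth is $\|A\|$ and whose linearized closed loop is $A-CMC^T$. If $M=I$, the law is diagonal.

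**Proof:**

i) Choose coordinates that normalize the Hessian of $V$. By b), the linearized free flow is orthogonal, so $A$ is skew-symmetric. Its eigenvalues are $\pm i(\lambda_j-\lambda_f)$, so $\|A\|=\Omega$. The matrix $E=-B\,Du(0)$ has rank at most $r$. Since $\dot V=-2x^TEx+o(|x|^2)$, condition c) gives (5). For (2) one has $w=2B^Tx+O(|x|^2)$, so $E=2B\operatorname{diag}(K_kf_k'(0))B^T$.

ii) If $Ex=0$, then $x^T(E+E^T)x=0$. Hence $(E+E^T)x=0$ and $E^Tx=0$. Thus $\ker E=\ker E^T$. Let the columns of $C$ be an orthonormal basis of an $r$-dimensional subspace containing $(\ker E)^\perp$, and put $M=C^TEC$.

iii) Identify $\mathbb R^d$ isometrically with $\mathbb C^{N-1}$ so that $A=-i\operatorname{diag}(\omega_j)$. Let $C_{jk}$ be the complex coordinates of the $k$-th column of $C$. Take the target $|0\rangle$, choose any numbers $\Delta_j>0$, and set

$$H_0=\sum_{j=1}^{N-1}\omega_j|j\rangle\langle j|,\qquad P=I+\sum_{j=1}^{N-1}\Delta_j|j\rangle\langle j|,$$

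$$H_k=\sum_{j=1}^{N-1}\frac{iC_{jk}}{\sqrt{\Delta_j}}\,|j\rangle\langle0|+\text{h.c.}$$

In the coordinates $x_j=\sqrt{\Delta_j}\,\psi_j/\psi_0$, equation (4) holds with $\eta=0$ and $B=C$. The law (3) with $K=M/2$ has the required linearization. □

The same construction with $r=d$ and $C=I$ gives arbitrarily large rates. This is why $r<d$ is assumed.

Let $\chi$ be a real monic polynomial of degree $d$ that is *Hurwitz*, meaning that all $\alpha_j>0$. Let $\Phi_\chi(\omega)$ be the continuous argument of $\chi(i\omega)$ that vanishes at $0$:

$$\Phi_\chi(\omega)=\sum_{j=1}^d\int_0^\omega\frac{\alpha_j\,d\nu}{\alpha_j^2+(\nu-\beta_j)^2}. \tag{6}$$

This function is odd, and it increases strictly from $-d\pi/2$ to $d\pi/2$. The attainable spectra are described by the following theorem.

**Theorem 1:** Let $\Omega>0$, and let $\chi$ be a real monic Hurwitz polynomial of degree $d=2N-2$. There exists an $N$-level system with $r<d$ controls, and a Lyapunov design for it with bandwidth at most $\Omega$ and closed-loop polynomial $\chi$, if and only if

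$$\Phi_\chi(\Omega)\ge\frac{(d-r)\pi}{2}. \tag{7}$$

Equivalently, the angles under which the segment $[-i\Omega,i\Omega]$ is seen from the roots of $\chi$ add up to at least $(d-r)\pi$.

**Proof:**

*Necessity.* By Lemma 1, $\chi(s)=\det(s-A+CMC^T)$ with $\|A\|\le\Omega$. Replacing $M$ by $M+\varepsilon I$ and letting $\varepsilon\to0$ at the end, we may assume $M+M^T>0$.

Fix $\Omega'>\Omega$. For $|\omega|\ge\Omega'$,

$$\chi(i\omega)=\det(i\omega-A)\,\det M\,\det\big(M^{-1}+G(\omega)\big),\qquad G(\omega)=C^T(i\omega-A)^{-1}C .$$

The matrix $G(\omega)$ is skew-Hermitian, and the Hermitian part of $M^{-1}$ is positive definite. So the $r$ eigenvalues of $M^{-1}+G(\omega)$ lie in the open right half-plane. Let $h(\omega)$ be the sum of their principal arguments. Then $h$ is continuous and $|h|<r\pi/2$. Also $h(+\infty)=h(-\infty)$, because $G(\omega)\to0$.

The factor $\det(i\omega-A)$ has constant argument on each of the half-lines $\omega\ge\Omega'$ and $\omega\le-\Omega'$. Hence $\Phi_\chi-h$ is constant on each of them. Adding the two increments gives

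$$d\pi-2\Phi_\chi(\Omega')=h(-\Omega')-h(\Omega')<r\pi .$$

Letting $\Omega'\downarrow\Omega$ proves (7).

*Sufficiency.* The idea is to realize $\chi$ with rank-one damping, and then to let the feedback supply the frequencies that lie outside the band.

Let $\chi_e$ and $\chi_o$ be the even and odd parts of $\chi$. On the imaginary axis, $\chi_e=|\chi|\cos\Phi_\chi$ and $\chi_o=i|\chi|\sin\Phi_\chi$. So the zeros of $\chi_e$ are $\pm i\omega_j$, where $\Phi_\chi(\omega_j)=(2j-1)\pi/2$ and $j=1,\dots,d/2$. The zeros of $\chi_o$ are the points $i\omega$ with $\Phi_\chi(\omega)\in\pi\mathbb Z$. Computing residues gives

$$\chi(s)=\prod_{j=1}^{d/2}(s^2+\omega_j^2)\cdot\Big(1+\sum_{j=1}^{d/2}\frac{c_js}{s^2+\omega_j^2}\Big),\qquad c_j=\frac{2}{\Phi_\chi'(\omega_j)}>0 . \tag{8}$$

Put

$$S=\bigoplus_j\begin{pmatrix}0&\omega_j\\-\omega_j&0\end{pmatrix},\qquad b=\bigoplus_j\begin{pmatrix}\sqrt{c_j}\\0\end{pmatrix},\qquad T=S-bb^T .$$

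Then $b^T(s-S)^{-1}b=\chi_o/\chi_e$, and therefore $\det(s-T)=\chi(s)$.

Let $n=d-r$. We construct a skew-symmetric $A$ with $\|A\|\le\Omega$ that agrees with $T$ on a subspace $Z$ of dimension at least $n$.

If $n$ is odd, (7) shows that $S$ has at least $n+1$ eigenvalues of modulus at most $\Omega$. Let $W$ be their real invariant subspace. Define $A=S$ on $W$ and $A=0$ on $W^\perp$, and take $Z=W\cap b^\perp$.

If $n$ is even, let $S_0$ be the compression of $S$ to $b^\perp$. By Cramer's rule its characteristic polynomial is $\chi_o/|b|^2$. So by (7) it has at least $n+1$ eigenvalues of modulus at most $\Omega$. Let $W\subset b^\perp$ be their real invariant subspace. Define $A=S_0$ on $W$ and $A=0$ on $W^\perp$, and take $Z=W\cap(Sb)^\perp$. For $x\in Z$ one has $b^Tx=b^TSx=0$, so $Tx=Sx=S_0x=Ax$.

In both cases $E=A-T$ vanishes on $Z$ and satisfies $E+E^T=2bb^T$. Thus (5) holds, and parts ii) and iii) of Lemma 1 provide the system and the design. □

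The construction above uses a matrix gain. To reach the optimal rate with the diagonal law, two more lemmas are needed. For a unit vector $b\in\mathbb R^r$, write $R_b(\theta)=\exp(i\theta\,bb^T)$. The next proof fills one eigenphase at a time, an idea borrowed from the construction of tight frames [15].

**Lemma 2:** Let $2r\le d$ and $\theta_*=\pi r/d$. There are unit vectors $b_1,\dots,b_d\in\mathbb R^r$ such that

$$R_{b_d}(\theta_*)\cdots R_{b_1}(\theta_*)=-I .$$

**Proof:**

We claim that for each $n\le d$ of the same parity as $d$, some product $U$ of $n$ such factors is diagonal in a real orthonormal basis $e_1,\dots,e_r$, with phases

$$(\underbrace{\pi,\dots,\pi}_{\ell},\,a,\,0,\dots,0),\qquad \ell\pi+a=n\theta_*,\quad 0\le a<\pi .$$

For $n=d$ this means $\ell=r$ and $U=-I$. The claim is clear for $n=0$ and $n=1$. To pass from $n$ to $n+2\le d$, replace $U$ by $R_b(\theta_*)UR_b(\theta_*)$, with $b$ chosen as follows.

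If $a+2\theta_*\le\pi$, take $b=e_{\ell+1}$.

Otherwise $(\ell+1)\pi<(n+2)\theta_*\le r\pi$, so $\ell+2\le r$. Take $b=e_{\ell+1}\cos t+e_{\ell+2}\sin t$ and put $\sigma=a/2+\theta_*$. Only the block $Y(t)$ on the plane of $e_{\ell+1}$ and $e_{\ell+2}$ changes. This block is symmetric and unitary, with determinant $e^{2i\sigma}$. So $\frac12e^{-i\sigma}\operatorname{tr}Y(t)$ is real. It equals $\cos\sigma$ at $t=0$ and $\cos(a/2-\theta_*)$ at $t=\pi/2$.

Since $a<\pi$, $2\theta_*\le\pi$ and $a+2\theta_*>\pi$,

$$|a/2-\theta_*|\le\pi-\sigma<\sigma<\pi .$$

Hence $\frac12e^{-i\sigma}\operatorname{tr}Y(t)=\cos(\pi-\sigma)$ for some $t$. For this $t$, the phases of $Y(t)$ are $\pi$ and $a+2\theta_*-\pi$. A symmetric unitary matrix has a real orthonormal eigenbasis, so the induction is complete. □

**Lemma 3:** Let $2r\le d$. There are a real skew-symmetric $A$ with $\|A\|\le\cot(\pi r/2d)$ and a real $d\times r$ matrix $C$ such that every eigenvalue of $A-CC^T$ equals $-1$.

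**Proof:**

Let the rows of $C$ be the vectors $b_j^T$ of Lemma 2, and put $A_{jl}=-\operatorname{sgn}(j-l)\,b_j^Tb_l$. Then $A-CC^T$ is lower triangular with diagonal entries $-1$. It remains to bound $\|A\|$.

Put $U(\theta)=R_{b_d}(\theta)\cdots R_{b_1}(\theta)$. An analytic unitary family has analytic eigenvalues and eigenvectors [16], so $U$ has analytic eigenphases $\varphi_1,\dots,\varphi_r$ that vanish at $\theta=0$. The matrix $-iU'U^{-1}$ is a sum of $d$ rank-one orthogonal projections. Hence the $\varphi_k$ are nondecreasing and their sum is $d\theta$.

At $\theta_*$ they are positive odd multiples of $\pi$ with sum $r\pi$, so each equals $\pi$. Being analytic and nonconstant, they increase strictly. Therefore $-1$ is not an eigenvalue of $U(\theta)$ for $0<\theta<\theta_*$.

Now let $Ax=i\omega x$, where $x\ne0$, $\omega=\cot(\theta/2)$ and $0<\theta<\pi$. Define

$$y_j=\sum_{l\le j}x_lb_l-\sum_{l>j}x_lb_l,\qquad j=0,\dots,d .$$

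Then $y_d=-y_0$ and $y_j-y_{j-1}=2x_jb_j$. The $j$-th row of the eigenvalue equation reads

$$-b_j^T(y_j+y_{j-1})=i\omega\,b_j^T(y_j-y_{j-1}),$$

that is, $b_j^Ty_j=e^{i\theta}b_j^Ty_{j-1}$. Thus $y_j=R_{b_j}(\theta)y_{j-1}$, and $U(\theta)y_0=-y_0$. Moreover $y_0\ne0$, since otherwise every $y_j$, and hence $x$, would vanish. So $\theta\ge\theta_*$, which means $\omega\le\cot(\theta_*/2)$. □

The speed limit can now be stated.

**Theorem 2:** Let $d=2N-2$ and $1\le r<d$.

i) Every Lyapunov design satisfies

$$\alpha\le\Omega\tan\frac{\pi r}{2d}. \tag{9}$$

If $\alpha>0$, then $\Omega>0$ and, more strongly, $\sum_{j=1}^d\arctan(\alpha_j/\Omega)\le\pi r/2$.

ii) For every $\Omega>0$, equality in (9) holds for some system with a matrix-gain law. If $r\le N-1$, it holds for some system with a diagonal law.

iii) Every diagonal law also satisfies $\alpha\le\Omega\lceil\log_2d\rceil$.

**Proof:**

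i) Assume $\alpha>0$. If $\Omega=0$, the matrix $A-E=-E$ would be singular, so $\Omega>0$. The integral over $[-\Omega,\Omega]$ of each kernel in (6) is largest when $\beta_j=0$. Hence (7) gives

$$\sum_j\arctan(\Omega/\alpha_j)\ge(d-r)\pi/2 .$$

This is the stronger inequality, and (9) follows from it.

ii) The polynomial $\chi(s)=(s+\Omega\tan(\pi r/2d))^d$ satisfies (7) with equality, so Theorem 1 realizes it. If $r\le N-1$, it is also realized by Lemma 3 and Lemma 1 iii), after rescaling time. By i), the bandwidth of either system is exactly $\Omega$.

iii) We use a dyadic argument of the kind in [17]. Take a unitary basis in which $A-E$ is upper triangular. In this basis $E$ is Hermitian and $A$ is skew-Hermitian. So $E=\operatorname{diag}(\alpha_j)+F$, where $F$ is Hermitian with zero diagonal and has the same strictly lower triangle as $A$.

Repeated halving of the index set writes $F$ as a sum of $\lceil\log_2d\rceil$ block-diagonal matrices. Their nonzero blocks have the form $\begin{pmatrix}0&Y^\dagger\\Y&0\end{pmatrix}$, with $Y$ a submatrix of $A$. Hence $\|F\|\le\Omega\lceil\log_2d\rceil$. Since $E$ is singular, $\alpha\le\|F\|$. □

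**Remark 1:** At $r=d-1$ the optimal rate is $\Omega\cot(\pi/2d)\sim2d\Omega/\pi$, whereas a diagonal law gives at most $\Omega\lceil\log_2d\rceil$. So, in the best case over systems, the form of the law in [1] is optimal for $r\le N-1$ and far from optimal for $r=2N-3$ and large $N$.

**Remark 2:** In Lemma 1 iii) the $\Delta_j$ may be chosen distinct. Arbitrarily small changes of the diagonal of $H_0$ and of the $H_k$ then make the system strongly regular and fully connected. The rate depends continuously on these data. Imposing the convergence conditions of [1] therefore leaves the supremum of $\alpha/\Omega$ unchanged.

**Remark 3:** The offset $\eta$ is the only design parameter that enters (9). If the vectors $H_k|\psi_f\rangle$ are linearly independent over $\mathbb R$ modulo $\mathbb C|\psi_f\rangle$, then the target determines $\eta$, and no design choice can raise the limit. For $r\le N-1$, (9) implies $\alpha\le r\Omega/(N-1)$. Thus, on $n$ qubits with $r$ and $\Omega$ polynomial in $n$, the rate is exponentially small for all gains.

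The functions $f_k$ in [1] need not be differentiable. For continuous laws the same time scale appears as a waiting time. The proof is a propagation estimate in the spirit of [18].

**Theorem 3:** Assume Definition 1, but with $u$ only continuous. Put $m=\lfloor(d-1)/r\rfloor$. For all $t>0$ and $\delta>0$, there are initial states arbitrarily close to the target from which every solution satisfies

$$\sqrt{\frac{V(t)-V_f}{V(0)-V_f}}\ \ge\ 1-\frac{(\Omega t)^m}{m!}-\delta . \tag{10}$$

In particular, if $\Omega t\le m/4$, there are such states for which $V-V_f$ has not been halved by time $t$.

**Proof:**

Equation (4) does not use the differentiability of $u$. Since $mr<d$, there is a unit vector $e$ orthogonal to the ranges of $B,AB,\dots,A^{m-1}B$. Let $\Pi$ be the orthogonal projection onto $(\operatorname{range}B)^\perp$, and put $\xi(\tau)=e^{\tau\Pi A\Pi}e$. This is a unit vector in the range of $\Pi$.

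By the choice of $e$, $(I-\Pi)A(\Pi A\Pi)^je=0$ for $j\le m-2$. Taylor's formula then gives

$$|(I-\Pi)A\xi(\tau)|\le\Omega\,\frac{(\Omega\tau)^{m-1}}{(m-1)!}.$$

Start from $x(0)=\varepsilon e$ and let $\varepsilon\to0$. By c), $|x(\tau)|\le(1+o(1))\varepsilon$, and so $u-\eta=o(1)$, uniformly in $\tau$. Since $B^T\xi=0$, equation (4) yields

$$\frac{d}{d\tau}\,\xi^Tx=-\big((I-\Pi)A\xi\big)^Tx+o(\varepsilon).$$

Integrating over $[0,t]$ and using $|x|\ge\xi^Tx$ proves (10).

If $\Omega t\le m/4$, then $(\Omega t)^m/m!\le1/4$, because $m!\ge e(m/e)^m$. As $(3/4)^2>1/2$, the last assertion follows. □

## III. QUANTUM LIOUVILLE EQUATION CASE

Now let the system be

$$i\dot\rho=\Big[H_0+\sum_{k=1}^ru_kH_k,\ \rho\Big]. \tag{11}$$

The state space is the unitary orbit of the target $\rho_f$. If the eigenvalues of $\rho_f$ have multiplicities $N_1,N_2,\dots$, its dimension is $d=N^2-\sum_iN_i^2$. Definition 1 is kept, with $[H_\eta,\rho_f]=0$ in a). In a common eigenbasis write $\rho_f=\operatorname{diag}(\mu_j)$ and $H_\eta=\operatorname{diag}(\lambda_j)$. A pair $j>l$ is called *active* if $\mu_j\ne\mu_l$. The bandwidth $\Omega$ is the maximum of $|\lambda_j-\lambda_l|$ over active pairs.

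Take $P=\operatorname{diag}(P_j)$, ordered oppositely to the $\mu_j$ as in [1, Theorem 4], and $V=\operatorname{tr}(P\rho)$. The quantities

$$x_{jl}=\sqrt{\frac{P_l-P_j}{\mu_j-\mu_l}}\ \rho_{jl},\qquad (j,l)\text{ active},$$

are local coordinates in which $V-V_f=|x|^2+O(|x|^3)$. To first order,

$$\dot\rho_{jl}=-i(\lambda_j-\lambda_l)\rho_{jl}+i(\mu_j-\mu_l)\sum_k(u_k-\eta_k)(H_k)_{jl}. \tag{12}$$

Thus (2) and (3), with $w_k=i\operatorname{tr}([H_k,P]\rho)$, are again Lyapunov designs. The implicit perturbation again leaves the linearization unchanged, since $[P,\rho_f]=0$. By (12), any matrix $B$ can be produced by choosing the $H_k$. However, the $d/2$ frequencies must now be differences of only $N$ numbers, and this restricts $A$.

**Theorem 4:** Consider (11) with $1\le r<d$.

i) The necessity of (7), parts i) and iii) of Theorem 2, and Theorem 3 hold for every target.

ii) If $\rho_f$ has exactly two distinct eigenvalues and one of the multiplicities divides $r$, then some system with a matrix-gain law attains (9).

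iii) If $N\ge3$, $r\le N$ and all $N_i\le N/2$, then every Lyapunov design has $\alpha\le6r\Omega/N^2$, and some system with a diagonal law has

$$\alpha\ge\frac{r\Omega}{384\,N^2(1+2\ln N)}>0 .$$

**Proof:**

i) Those proofs use only parts i) and ii) of Lemma 1, which hold here with the same proofs.

ii) Let $r=N_1r_0$, so that $d=2N_1N_2$ and $r_0<2N_2$. Take the optimal matrices $A,C,M$ of Theorem 2 for $N_2+1$ levels and $r_0$ controls, and let $\omega_j$ be the frequencies of $A$. Let $H_0$ vanish on the first eigenspace of $\rho_f$ and equal $\operatorname{diag}(\omega_j)$ on the second.

The coordinates $x_{jl}$ form $N_1$ columns, each with drift $A$. Give each column its own $r_0$ controls, with input matrix $C$ and gain $M/2$. The linearized closed loop consists of $N_1$ copies of $A-CMC^T$. Since $r/d=r_0/(2N_2)$, it attains (9).

iii) Here $d\ge N^2/2$, so $r/d\le2/3$. By convexity, $\tan(\pi r/2d)\le3r/d\le6r/N^2$. This gives the upper bound.

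For the example we adapt the Sidon sets of Erdős and Turán [19]. Take a prime $p$ with $N<p\le2N$, and put $g=\lceil r/2\rceil$ and $L=\lceil p/g\rceil$. Let $s_j\in\{0,\dots,p-1\}$ be the residue of $j^2$ modulo $p$. Take $\eta=0$ and $H_0=\operatorname{diag}(\lambda_j)$, where

$$\lambda_j=2Lj+\lfloor s_j/g\rfloor,\qquad j=1,\dots,N .$$

These integers increase strictly, and $\Omega\le2LN\le16N^2/r$.

Because $0\le\lfloor s_j/g\rfloor<L$, the value of $\lambda_j-\lambda_l$ determines both $h=j-l$ and $\lfloor s_j/g\rfloor-\lfloor s_l/g\rfloor$. This leaves at most $2g-1\le r$ values for $s_j-s_l$. Each of them determines $l$, since $s_j-s_l\equiv h(2l+h)\pmod p$. So every positive difference occurs at most $r$ times.

Assign each active pair to one control, in such a way that pairs with equal differences go to different controls. Put $\kappa=1/(12(1+2\ln N))$. Choose $H_k$ so that the $k$-th column of $B$ equals $\sqrt{2\kappa}$ on the coordinates assigned to it and vanishes elsewhere. Use the law $u=-w/2$.

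The linearized closed loop splits into one block for each control. Each block is unitarily similar to $\operatorname{diag}(i\nu_a)-\kappa\mathbf 1\mathbf 1^T$, where the $\nu_a$ are at most $N^2$ distinct integers. For small $\zeta\ne0$, the number $i\nu_a+\zeta$ is an eigenvalue of this block whenever

$$\zeta=-\frac{\kappa}{1+\kappa\sigma_a(\zeta)},\qquad \sigma_a(\zeta)=\sum_{b\ne a}\frac1{\zeta+i(\nu_a-\nu_b)} . \tag{13}$$

On the disc $|\zeta+\kappa|\le\kappa/2$ one has $|\zeta|\le1/2$, and hence

$$|\sigma_a(\zeta)|\le\sum_{b\neq a}\frac2{|\nu_a-\nu_b|}\le4(1+2\ln N)=\frac1{3\kappa}.$$

So the right-hand side of (13) maps the disc into itself, and it has a fixed point by Brouwer's theorem. The translates of the disc by the $i\nu_a$ are disjoint, so these fixed points account for all eigenvalues of the block. Therefore $\alpha\ge\kappa/2$. Together with $\Omega\le16N^2/r$, this proves the claim. □

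## IV. NUMERICAL EXAMPLES

Both examples have three levels, so $d=4$, and all values are computed in closed form.

First take one control, the target $(1,0,0)^T$, and

$$H_0=\operatorname{diag}(0,\sqrt2-1,\sqrt2+1),\quad H_1=\begin{bmatrix}0&1&1\\1&0&1\\1&1&0\end{bmatrix},\quad P=\operatorname{diag}(1,3-\sqrt2,3+\sqrt2).$$

This system is strongly regular and fully connected. Under $u=-w/2$, the closed-loop polynomial has the form (8) with $\omega_{1,2}=\sqrt2\mp1$ and $c_{1,2}=2\mp\sqrt2$. It equals $(s+1)^4$. Hence $\alpha=1=\Omega\tan(\pi/8)$, and the limit is attained.

Next take the example of [1]. There $H_0=\operatorname{diag}(0.3,0.5,0.9)$, two controls couple the first level to the second and to the third, and $|\psi_f\rangle=(\sqrt{2/3},-\sqrt{1/3},0)^T$. The eigenvector equation forces $\eta=(\sqrt2/5,\,0)$. (The value $\eta_1=-0.3771$ printed in [1] does not solve it for these data.) The eigenvalues of $H_\eta$ are $0.1$, $0.7$ and $0.9$, the first belonging to the target. So $\Omega=0.8$, and (9) gives $\alpha\le0.8$ for every Lyapunov design.

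With linear $f_k$ and gaps $\Delta_j=P_j-P_f$, the diagonal law gives

$$\chi(s)=\big(s^2+\tfrac29K_1\Delta_1s+0.36\big)\big(s^2+\tfrac43K_2\Delta_2s+0.64\big).$$

The parameters of [1] are $K_1=K_2=0.2$ and $\{\Delta_1,\Delta_2\}=\{0.3,0.5\}$, which give $\alpha\le1/90$. The choice $K_1\Delta_1=5.4$ and $K_2\Delta_2=1.2$ gives $\chi=(s+0.6)^2(s+0.8)^2$. Retuning therefore improves the rate by a factor of at least 54, and no Lyapunov design can gain more than a further factor of $4/3$.

## V. CONCLUSION

With $r<d$ controls and $C^1$ feedback, average-value Lyapunov control converges at a rate of at most $\Omega\tan(\pi r/2d)$. For pure targets this is the exact optimum over systems and designs, and one phase inequality describes all attainable stable spectra. Continuous feedback obeys a waiting-time bound of the corresponding order. For mixed targets the same limits hold. Whether the logarithm in Theorem 4 iii) can be removed is left open.
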